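# Online Catalyst for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct an accelerated proximal envelope that fixes the center of each auxiliary problem before it learns which regularization $L_k$ the inner method can afford there. The numbers $L_k$ may vary arbitrarily and may depend on the centers. After $N$ calls the error is $O\big(J^4R^2/(\sum_k L_k^{-1/2})^2\big)$, where $R$ is the initial distance to a solution and $J$ is logarithmic in the smaller of $N$ and $\max_kL_k/\min_kL_k$. Up to the factor $J^4$, this is the Monteiro–Svaiter bound, which cannot be improved even if all $L_k$ are known in advance. Monteiro–Svaiter envelopes that guess $L_k$ and then damp or discard the step lose a polynomial factor, whatever the guessing rule. As an application, we obtain a Catalyst scheme that can use a different inner method and a different regularization at every point.

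## 1. Introduction

Accelerated proximal envelopes speed up a non-accelerated method by applying it to a sequence of regularized auxiliary problems. The outer scheme goes back to Güler [1] and became a general tool with Catalyst [2]. The Adaptive Catalyst of Ivanova et al. [3] uses the Monteiro–Svaiter version of this scheme [4], in which the regularization may change along the way. If the $k$-th auxiliary problem has parameter $L_k$, the error after $N$ problems is at most

$$\frac{2R^2}{\big(\sum_{k=1}^N L_k^{-1/2}\big)^2}.\tag{1}$$

Using this freedom involves a circularity. The center of the auxiliary problem is computed from $L_k$, while a suitable $L_k$ depends on the objective near that center. Adaptive Catalyst tries several values, solves a problem at a different center for each, and keeps one. Only that one enters (1). Tensor and ball-oracle methods resolve the circularity by bisection [5, 6].

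The closest earlier work is that of Carmon et al. [7], who guess the parameter and damp the step when the guess is too optimistic. They obtain optimal rates for oracles whose parameter is tied to the distance moved. Kovalev and Gasnikov [8] obtain the optimal tensor rates with parameters fixed in advance. For explicit gradient steps, one can search along a segment [9], use past curvature estimates [10], or backtrack at a fixed query point [11]. None of these results, to our knowledge, answers the following question.

**Does the bound (1) survive if the center is fixed first, the inner method then names $L_k$, and every call is counted?**

We show that it does, up to a polylogarithmic factor. Our envelope extrapolates in proportion to the step that has just been announced. If the next step is much shorter, it opens an inner acceleration level that gradually justifies this extrapolation. Nested couplings of this form appear in accelerated gradient sliding [12]. The new ingredient is a weight schedule under which $J$ nested levels together cost a constant factor in speed, rather than a constant factor each.

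Section 2 describes the envelope and proves the main theorem. Section 3 applies it to steepest descent and to switching between inner methods. Section 4 shows that guessing loses a factor $\sqrt{L_u/L_d}$ for parameters in $[L_d,L_u]$, and that (1) is the right benchmark.

## 2. The Main Scheme

Let $f:\mathbb R^n\to\mathbb R$ be convex with a minimizer $x_\star$. Put $f_\star=f(x_\star)$ and $R=\|x^0-x_\star\|$, where the norm is Euclidean. The auxiliary problem with center $x$ and parameter $H$ is to minimize

$$F_{H,x}(y)=f(y)+\tfrac H2\|y-x\|^2 .$$

We call $y$ a *$\sigma$-solution for $(H,x)$* if it satisfies the Monteiro–Svaiter condition

$$\|\nabla f(y)+H(y-x)\|\le\sigma H\|y-x\|.\tag{2}$$

If $f$ is not differentiable, $\nabla f(y)$ denotes a subgradient returned together with $y$.

The following template covers the envelopes of [3, 4, 7]. The choice $a=0$ with $y$ unchanged discards a trial.

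> **Algorithm 1. Monteiro–Svaiter envelope with guessing**
>
> Start with $A=0$ and $y=z=x^0$. At each call:
>
> 1. Guess $L'$, find $a'>0$ from $L'a'^2=A+a'$, and put $x=(Ay+a'z)/(A+a')$.
> 2. Obtain a $\sigma$-solution $\tilde y$ for $(H,x)$, for some $H$.
> 3. Choose $0\le a\le a'\min\{1,L'/H\}$. Set $A\leftarrow A+a$ and $z\leftarrow z-a\nabla f(\tilde y)$, and replace $y$ by a point of the segment $[y,\tilde y]$.

**Theorem 1** ([4, Theorem 3.6 and Lemma 3.7]). *Let $\sigma\le1$. If the $k$-th call of Algorithm 1 has $L'=H=L_k$, $a=a'$ and $y\leftarrow\tilde y$ for every $k$, then after $N$ calls $f(y)-f_\star$ is at most (1).*

We remove the requirement that $L_k$ be known when the center is chosen.

**Assumption 1.** *After receiving a center $x^k$, the inner method $\mathcal M$ announces a number $L_k>0$. On request, it returns a $\sigma$-solution for $(H,x^k)$ for any $H\ge L_k$.*

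**Remark 1.** Thus $L_k$ is the weakest regularization that $\mathcal M$ accepts at $x^k$. Larger values of $H$ give better conditioned problems. The announcement may depend on the whole history, and we assume no continuity in $x^k$ and no relation to the distance moved.

Fix an integer $J\ge2$ and put

$$\sigma=J^{-1/2},\qquad q=\sqrt{1-\sigma^2},\qquad \beta=(2^{11}J^3)^{-1/2},\qquad \kappa_i=q^{2(J+1-i)}\quad(1\le i\le J+1).$$

Since $(1-1/J)^J\ge1/4$, we have $q^{-J}\le2$ and $1/4\le\kappa_1\le\dots\le\kappa_{J+1}=1$.

The state of the new envelope consists of points $z_1,\dots,z_{J+1}$, a number $W\ge0$, and $h\le J$ active *levels*. Level $i$ stores three numbers $A_i,d_i,t_i$. From the state we compute the weights, starting with $B_1=M_1=(\beta W)^2$:

$$
\begin{gathered}
b_i=B_i-A_i,\qquad \sqrt{B_{i+1}}=\min\Big\{\sqrt{b_i},\ \frac{\sqrt{b_i}-d_i}{q}\Big\},\\
\rho_i=\frac{B_{i+1}}{b_i},\qquad a_i=b_i-B_{i+1},\qquad M_{i+1}=\rho_iM_i\qquad(i=1,\dots,h).
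\end{gathered}\tag{3}
$$

Then we compute the points

$$u_{h+1}=z_{h+1},\qquad u_i=\frac{A_iz_i+b_iu_{i+1}}{B_i}\qquad(i=h,\dots,1).\tag{4}$$

Each level is a coupling as in Algorithm 1, with the next level supplying its $z$-point. The envelope extrapolates as if it had accumulated the weight $B_1$, although it has justified only $\sum_iA_i$. The difference is $\sum_i a_i$, and $a_i$ is the part owed by level $i$.

> **Algorithm 2. Online Catalyst**
>
> Start with $h=0$, $W=0$ and $z_1=\dots=z_{J+1}=x^0$. For $k=1,\dots,N$:
>
> 1. Compute (3) and (4). Submit $x^k=u_1$, receive $L_k$, and put $s=L_k^{-1/2}$.
> 2. If $L_k$ is smaller than all earlier announcements, obtain a $\sigma$-solution for $(L_k,x^k)$ and store it as $y^\dagger$.
> 3. Let $j$ be the smallest index $i\le h$ with $t_i\le2s$, or $j=h+1$ if there is none. If $j=J+1$, skip steps 4 and 5.
> 4. If $j\le h$, put
> $$a=\sum_{i=j}^ha_i,\qquad H=\max\Big\{L_k,\ \frac{\kappa_{j+1}M_j}{aB_j}\Big\},$$
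> and obtain a $\sigma$-solution $y$ for $(H,x^k)$. Replace $z_j,\dots,z_{J+1}$ by
> $$z_j^+=u_j+\frac{M_j}{B_j}(y-x^k),\qquad z_{j+1}^+=\dots=z_{J+1}^+=\frac{\sum_{i\ge j}\kappa_iz_i-a\nabla f(y)-\kappa_jz_j^+}{\sum_{i>j}\kappa_i}.$$
> 5. Set $A_j\leftarrow B_j$, $h\leftarrow j$, $t_j\leftarrow s$ and $W\leftarrow W+s$. Recompute $B_1,\dots,B_j$ by (3), and set $d_j\leftarrow\sqrt{B_j-A_j}$.
>
> **Output:** the point $y^N$ with the smaller value of $f$ among $y^\dagger$ and $\bar y=\sum_{i\le h}A_iz_i/\sum_{i\le h}A_i$. If the denominator is zero, output $y^\dagger$.

An iteration uses one center, at most two auxiliary solves, and $O(Jn)$ further arithmetic operations.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $N\le2^J$ or that $\max_kL_k/\min_kL_k\le4^J$. Then Algorithm 2 satisfies*

$$f(y^N)-f_\star\le\frac{2^{14}J^4R^2}{\big(\sum_{k=1}^NL_k^{-1/2}\big)^2}.$$

The proof uses three lemmas. The first shows that the algorithm is well defined and that no level owes too much.

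**Lemma 1.** *Between iterations, $B_{h+1}=0$, $t_i>2t_{i+1}$ for $i<h$, and every active level satisfies $b_i\ge d_i^2>0$ and*

$$a_i\le4J\beta t_i\sqrt{M_i},\qquad\text{and}\qquad b_i\le16J^2\beta t_i\sqrt{M_i}\quad\text{if }a_i>0.\tag{5}$$

*Moreover, step 5 does not decrease $\rho_1,\dots,\rho_{j-1}$.*

*Proof.* On $[d_i,\infty)$, the map $\sqrt{b_i}\mapsto\sqrt{B_{i+1}}$ in (3) is strictly increasing and $1/q$-Lipschitz. Also,

$$\sqrt{\rho_i}=\min\big\{1,\ (1-d_i/\sqrt{b_i})/q\big\}$$

is nondecreasing in $b_i$. Hence increasing $W$ in step 5 strictly increases $B_1,\dots,B_j$ and does not decrease $\rho_1,\dots,\rho_{j-1}$ or $M_1,\dots,M_j$. The new level has $b_j=d_j^2>0$, so $B_{j+1}=0$. If $j>1$, the choice of $j$ gives $t_{j-1}>2t_j$.

Let $\Delta$ denote the change during step 5, and let $+$ mark new values. For $i<j$, the Lipschitz bound and $\rho_i\le\rho_i^+$ give

$$\Delta B_{i+1}=\Delta\sqrt{B_{i+1}}\Big(\sqrt{B_{i+1}^+}+\sqrt{B_{i+1}}\Big)\le\frac{\sqrt{\rho_i^+}}{q}\,\Delta\sqrt{b_i}\Big(\sqrt{b_i^+}+\sqrt{b_i}\Big)=\frac{\sqrt{\rho_i^+}}{q}\,\Delta B_i .$$

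Since $\Delta B_1\le2\beta s\sqrt{B_1^+}$, the new level satisfies

$$d_j^2=\Delta B_j\le2q^{1-j}\beta s\sqrt{M_j^+}\le4\beta t_j\sqrt{M_j^+}.$$

The number $M_j$ does not decrease until this level is overwritten or removed. Therefore $d_i^2\le4\beta t_i\sqrt{M_i}$ holds for every active level.

If $a_i>0$, then $\sqrt{b_i}=d_i+q\sqrt{B_{i+1}}$. Consequently,

$$a_i\le\max_{r\in\mathbb R}\big\{(d_i+qr)^2-r^2\big\}=\frac{d_i^2}{1-q^2}=Jd_i^2,\qquad \sqrt{b_i}\le\frac{d_i}{1-q}\le2Jd_i .$$

This proves (5). ∎

To define the potential, write $[m,p]=(m,mp)\in\mathbb R^{1+n}$ for a point $p$ carrying mass $m\ge0$, and put

$$\phi([m,p])=m\big(f(p)-f_\star\big).$$

The function $\phi$ is nonnegative and positively homogeneous. It is subadditive because $f$ is convex. Define

$$S_1=[A_1,z_1],\qquad S_{i+1}=\rho_iS_i+[A_{i+1},z_{i+1}],$$

$$\Phi=\sum_{i=1}^h(1-\rho_i)\phi(S_i),\qquad K=\frac12\sum_{i=1}^{J+1}\kappa_i\|z_i-x_\star\|^2 .$$

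Since $\rho_h=0$, we have $\sum_i(1-\rho_i)S_i=\sum_i[A_i,z_i]$. Thus, whenever $\bar y$ is defined,

$$\Phi\ge\Big(\sum_{i\le h}A_i\Big)\big(f(\bar y)-f_\star\big).\tag{6}$$

The center $x=u_1$ has a representation at every level:

$$[M_i,x]=S_i+[b_i,u_{i+1}]\qquad(1\le i\le h).\tag{7}$$

For $i=1$ this is (4). To pass from $i$ to $i+1$, multiply by $\rho_i$ and use $[B_{i+1},u_{i+1}]=[A_{i+1},z_{i+1}]+[b_{i+1},u_{i+2}]$. These simultaneous representations allow one center to serve any announcement.

**Lemma 2.** *For fixed $A_i$ and $z_i$, and with $\rho_h=0$, the quantity $\Phi$ is nonincreasing in each of $\rho_1,\dots,\rho_{h-1}\in[0,1]$.*

*Proof.* Increase $\rho_i$ by $\eta$. The $i$-th term of $\Phi$ decreases by $\eta\phi(S_i)$. For $l>i$, the vector $S_l$ gains $\eta\rho_{i+1}\cdots\rho_{l-1}S_i$. By subadditivity, the later terms together increase by at most

$$\eta\phi(S_i)\sum_{l=i+1}^h(1-\rho_l)\rho_{i+1}\cdots\rho_{l-1}=\eta\phi(S_i).\qquad∎$$

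**Lemma 3.** *No iteration of Algorithm 2 increases $\Phi+K$.*

*Proof.* A skipped iteration leaves the state unchanged. Split any other iteration into two parts. First update $h$, $A_j$ and the points $z_i$, keeping the old $\rho_1,\dots,\rho_{j-1}$ and setting $\rho_j=0$. Then replace $\rho_1,\dots,\rho_{j-1}$ by their new values. By Lemmas 1 and 2, the second part does not increase $\Phi+K$.

If $j=h+1$, the first part only appends $S_{h+1}=0$. So assume $j\le h$. Using the values before the update, write

$$x=x^k,\quad B=B_j,\quad M=M_j,\quad g=\nabla f(y),\quad D=y-x,\quad w=\frac1a\sum_{i=j}^ha_iu_{i+1}.$$

Here $a\ge a_h=d_h^2>0$.

*Change in $\Phi$.* By (7) and the definition of $z_j^+$, the new value of $S_j$ is

$$S_j+[b_j,u_{j+1}]+(0,MD)=[M,y].$$

Multiplying (7) by $1-\rho_i$ and summing over $i=j,\dots,h$ gives

$$[M,x]=\sum_{i=j}^h(1-\rho_i)S_i+[a,w].$$

Apply to this identity the affine minorant $p\mapsto f(y)-f_\star+\langle g,p-y\rangle$ of $f-f_\star$. It is nonpositive at $x_\star$, so its value at $w$ is at most $\langle g,w-x_\star\rangle$. We obtain

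$$\Delta\Phi=M\big(f(y)-f_\star\big)-\sum_{i=j}^h(1-\rho_i)\phi(S_i)\le M\langle g,D\rangle+a\langle g,w-x_\star\rangle.\tag{8}$$

*The choice of $H$.* Let $l$ be the first index $i\ge j$ with $a_i>0$. Unrolling (3) and (4) gives

$$[B,u_j]=\sum_{i=j}^h[A_i,z_i]+[a,w],\qquad b_l=a+\sum_{i=l+1}^hA_i\le B.\tag{9}$$

It also shows that $w=\sum_{i=l+1}^{h+1}\omega_iz_i$ for a probability vector $\omega$.

We have $t_j\le2s$, $\sum_{i=j}^ht_i\le4s$, and $M_i\le M$ for $i\ge j$. Therefore (5) yields

$$ab_l\le\big(16J\beta s\sqrt M\big)\big(32J^2\beta s\sqrt M\big)=\frac{M}{4L_k}\le\frac{\kappa_{j+1}M}{L_k}.$$

Put $m=Ha^2/M$. The last inequality, the bound $b_l\le B$ and the definition of $H$ imply

$$\frac{\kappa_{j+1}a}{B}\le m\le\frac{\kappa_{j+1}a}{b_l}.\tag{10}$$

*Change in $K$.* Regard $K$ as the energy of masses $\kappa_i$ placed at the points $z_i$, where a mass $\mu$ at $p$ has energy $\frac\mu2\|p-x_\star\|^2$. Merging masses at their barycenter does not increase the energy. We realize step 4 by four operations on the masses with indices $i\ge j$. Set $A_i=0$ for $i>h$.

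(i) Take mass $m\omega_i$ from each $z_i$ with $l<i\le h+1$, and merge these portions at $w$. At least $\kappa_jA_i/B$ remains at every $z_i$. For $i\le l$ this holds because nothing was taken. For $i>l$, by (9) and (10), the remaining mass is at least

$$\kappa_{j+1}-m\ge\kappa_{j+1}\frac{b_l-a}{b_l}\ge\kappa_j\frac{A_i}{B}.$$

(ii) Move the mass $m$ from $w$ to $w'=w-\frac amg$. The energy changes by

$$-a\langle g,w-x_\star\rangle+\frac{M}{2H}\|g\|^2 .$$

(iii) Split this mass in two, preserving its barycenter, so that a part $m'=\kappa_ja/B$ lies at $w''=w+\frac MaD$. By (10), $m'\le q^2m$. By (2),

$$\|w''-w'\|=\frac Ma\Big\|D+\frac gH\Big\|\le\frac{\sigma M}{a}\|D\|.$$

The energy therefore increases by

$$\frac{mm'}{2(m-m')}\|w''-w'\|^2\le\frac{mq^2}{2\sigma^2}\cdot\frac{\sigma^2M^2}{a^2}\|D\|^2=\frac{q^2HM}{2}\|D\|^2 .$$

(iv) Merge the mass $m'$ at $w''$ with a mass $\kappa_jA_i/B$ from each $z_i$. By (9), the result has mass $\kappa_j$ and lies at $u_j+\frac MBD=z_j^+$. Merge everything else into a single mass $\sum_{i>j}\kappa_i$. Only operation (ii) changed the total first moment, and it changed it by $-ag$. Hence this last mass lies at $z_{j+1}^+$.

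Adding the energy changes to (8), we get

$$\Delta(\Phi+K)\le M\Big(\langle g,D\rangle+\frac{\|g\|^2}{2H}+\frac{q^2H}{2}\|D\|^2\Big)=\frac M{2H}\Big(\|g+HD\|^2-\sigma^2H^2\|D\|^2\Big).$$

This is nonpositive by (2). ∎

*Proof of Theorem 2.* Initially $\Phi=0$ and $K\le(J+1)R^2/2\le JR^2$. By Lemma 3, $\Phi+K\le JR^2$ throughout. Let $W$ denote its final value, and put $s_{\max}=\max_kL_k^{-1/2}$.

At a skipped iteration, $s<t_J/2\le2^{-J}t_1\le2^{-J}W$. Such an iteration cannot occur if $\max_kL_k/\min_kL_k\le4^J$. If $N\le2^J$, the skipped values of $s$ sum to at most $W$. In both cases,

$$\sum_{k=1}^NL_k^{-1/2}\le2W.\tag{11}$$

We distinguish two cases.

- Suppose $W\ge16Js_{\max}$. By Lemma 1, $\sum_ia_i\le8J\beta t_1\sqrt{B_1}\le B_1/2$. Thus $\sum_iA_i\ge\beta^2W^2/2$, and (6) gives
$$f(\bar y)-f_\star\le\frac{2JR^2}{\beta^2W^2}=\frac{2^{12}J^4R^2}{W^2}.$$

- Suppose $W<16Js_{\max}$. Let $x$ be the center that produced $y^\dagger$, and put $H=s_{\max}^{-2}$ and $g=\nabla f(y^\dagger)$. The point $x$ was a convex combination of the points $z_i$, so $K\le JR^2$ and $\kappa_i\ge1/4$ give $\|x-x_\star\|^2\le8JR^2$. Condition (2) implies $\langle g,y^\dagger-x\rangle\le-\|g\|^2/(2H)$. Hence
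$$f(y^\dagger)-f_\star\le\langle g,x-x_\star\rangle-\frac{\|g\|^2}{2H}\le\frac H2\|x-x_\star\|^2\le\frac{2^{10}J^3R^2}{W^2}.$$

Together with (11), these bounds prove the theorem. ∎

Since every call is counted, the cost of a call can be charged directly to its term in (1).

**Corollary 1.** *Let $0<L_d\le L_u$ be given, and put $J=\max\{2,\lceil\frac12\log_2(L_u/L_d)\rceil\}$. Suppose there is $\Theta\ge\sqrt{L_d}$ with the following property. For every $x$ there is $L(x)\in[L_d,L_u]$ such that, for each $H\ge L(x)$, the method $\mathcal M$ finds and verifies a $\sigma$-solution for $(H,x)$ at cost at most $\Theta/\sqrt{L(x)}$. Then, without knowing $\Theta$ or $L(\cdot)$, one reaches accuracy $\varepsilon$ at total inner cost*

$$O\Big(\Theta\Big(\frac{J^2R}{\sqrt\varepsilon}+\frac1{\sqrt{L_d}}\Big)\Big).$$

*Proof.* Maintain an estimate $\theta$, initially $\sqrt{L_d}$. At each center, try $L=L_u,L_u/4,\dots$ while $L\ge L_d$. For a trial value, run the solves that Algorithm 2 would request, each with budget $\theta/\sqrt L$. Announce the first value for which they finish. If none succeeds, double $\theta$ and repeat. Theorem 2 applies because its proof uses only the requested solves.

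The grid contains a value in $[L(x),4L(x))$, and this value succeeds once $\theta\ge2\Theta$. Thus $\theta<4\Theta$ throughout. By geometric summation, a scan ending at $L_k$ costs at most $16\Theta/\sqrt{L_k}$, and all failed scans together cost at most $16\Theta/\sqrt{L_d}$. Accuracy $\varepsilon$ is reached once $\sum_kL_k^{-1/2}\ge2^7J^2R/\sqrt\varepsilon$. The last call overshoots this threshold by at most $L_d^{-1/2}$. ∎

## 3. Applications

### 3.1. Steepest Descent

Suppose $\nabla f$ is $\ell(x)$-Lipschitz on the ball of radius $2\|\nabla f(x)\|/\ell(x)$ around $x$. For $H\ge\ell(x)$, this ball contains the sublevel set $\{F_{H,x}\le f(x)\}$. On that set, $F_{H,x}$ is $2H$-smooth, and it is $H$-strongly convex everywhere.

Each step of steepest descent started at $x$ therefore at least halves the gap in $F_{H,x}$. If $y_\star$ is the exact auxiliary solution, then after $r$ steps

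$$\|y-y_\star\|^2\le2^{1-r}\|x-y_\star\|^2.$$

As in [3], relative accuracy in the argument implies (2). Indeed, $r=\lceil\log_2(18J)\rceil$ gives $\|y-y_\star\|\le\frac\sigma3\|x-y_\star\|$, and so

$$\|\nabla F_{H,x}(y)\|\le2H\|y-y_\star\|\le\tfrac{2\sigma}3H\|x-y_\star\|\le\sigma H\|y-x\|.$$

Thus Assumption 1 holds with $L_k=\ell(x^k)$ and $O(\log J)$ inner steps per solve. Theorem 2 then bounds the error in terms of the average of $\ell(x^k)^{-1/2}$ over all visited centers, however irregularly these local constants vary.

### 3.2. Switching Between Inner Methods

Suppose that $p$ inner methods are available. At the center $x$, method $i$ finds and verifies a $\sigma$-solution for every $H\ge\ell_i(x)$ at cost at most $C_i(x)$, where $C_i(x)\ge1$ and $\ell_i(x)\in[L_d,L_u]$. One method may be cheap but need strong regularization, while another is expensive but allows long steps.

Using one method with one regularization parameter gives a complexity bound with leading term

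$$\min_i\Big(\sup_xC_i(x)\Big)\Big(\sup_x\sqrt{\ell_i(x)}\Big)\frac R{\sqrt\varepsilon}.$$

Instead, interleave the $p$ methods and apply Corollary 1. The leading term becomes

$$pJ^2\,\sup_x\min_i\Big(C_i(x)\sqrt{\ell_i(x)}\Big)\frac R{\sqrt\varepsilon}.$$

It is now enough that at each point some method is efficient at some scale. Neither the method nor the scale has to be known.

### 3.3. Theoretical Guarantees

The table lists the worst-case error divided by (1), for announcements in $[L_d,L_u]$.

| Envelope | When $L_k$ is known | Loss relative to (1) | Reference |
|---|---|---|---|
| Monteiro–Svaiter | before the center | $O(1)$ | [4] |
| Algorithm 1, any guessing rule | after the center | $\Omega(\sqrt{L_u/L_d})$ | Proposition 1 |
| Algorithm 2 | after the center | $O(\log^4(2+\min\{N,L_u/L_d\}))$ | Theorem 2 |

## 4. Lower Bounds

In this section, $W_k=\sum_{i\le k}L_i^{-1/2}$, and all auxiliary problems are solved exactly.

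### 4.1. Envelopes That Guess

The adversary below uses the geometric-mean threshold familiar from online search [13].

**Proposition 1.** *Let $0<L_d\le L_u$ and $R>0$. There is a smooth convex function on $\mathbb R$ with the following property. For any rules for the choices in Algorithm 1, with $H\ge L_k$, the inner method can announce values $L_k\in\{L_d,L_u\}$, depending on the guesses, so that for some $N\le2L_u/L_d$ every point $u$ generated in the first $N$ calls satisfies*

$$f(u)-f_\star\ge\frac1{128}\sqrt{\frac{L_u}{L_d}}\,\frac{R^2}{W_N^2}.$$

*Proof.* Put $\delta=(L_d/L_u)^{1/4}$ and $V=\sqrt{L_u}/L_d$. Announce $L_d$ if $L'\ge\sqrt{L_dL_u}$, and $L_u$ otherwise. Stop at the first $N$ with $W_N\ge V$. Then $W_N\le2V$, so $N\le2L_u/L_d$.

Since $a'\le1/L'+\sqrt{A/L'}$, both cases give

$$a\le\frac1{L_k}+\delta\sqrt{\frac A{L_k}}.$$

Put $\Lambda=\sum_{k\le N}1/L_k$, and note that $\Lambda\le W_N/\sqrt{L_d}\le\delta^2W_N^2$. The final weight satisfies $A\le\Lambda+\delta W_N\sqrt A$, hence $A\le2\Lambda+\delta^2W_N^2$. For every objective, therefore,

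$$A+\Lambda\le16\delta^2V^2 .$$

Take $G=R/(32\delta^2V^2)$ and $x^0=R$. Define $f(u)=Gu^2/R$ for $|u|\le R/2$, and $f(u)=G(|u|-R/4)$ otherwise. On $[R/2,\infty)$ the gradient equals $G$. There, a call moves $z$ left by $aG$, and a proximal step moves left by at most $G/L_k$. By induction, every generated point is at least $R-G(A+\Lambda)\ge R/2$. Its error is thus at least $GR/4\ge R^2/(128\delta^2W_N^2)$. ∎

### 4.2. Arbitrary Envelopes

The following is the standard resisting-oracle construction [14], included for completeness.

**Proposition 2.** *Fix $L_1,\dots,L_N$ in advance. Consider any deterministic method whose $k$-th call returns the exact auxiliary solution, with its function value, for a chosen center $x^k$ and any $H\ge L_k$. There is a convex function on $\mathbb R^{2N+2}$ on which its error is at least $R^2/(5W_N^2)$.*

*Proof.* Take $x^0=0$. Put $c_i=2-W_{i-1}/W_N$ for $i\le N+1$, $G_i^2=\sqrt{L_i}/W_N$ for $i\le N$, and $G_{N+1}=1/W_N$. Choose orthonormal vectors $v_i$ successively, with $v_i$ orthogonal to all centers submitted up to call $i$, and with $v_{N+1}$ also orthogonal to the output. Define

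$$f_k(u)=\max\Big\{0,\ \max_{i\le k}\big(c_i-G_i\langle v_i,u\rangle\big)\Big\},\qquad f=f_{N+1}.$$

Answer call $k$ using $f_k$. The answer has the form $y=x^k+H^{-1}\sum_{i\le k}\pi_iG_iv_i$ with $\pi_i\in[0,1]$. Hence $f_k(y)\ge c_k-G_k^2/L_k=c_{k+1}$, while each later piece has value $c_i\le c_{k+1}$ at $y$. So $f(y)=f_k(y)$. Since $f\ge f_k$, the answer is also correct for $f$.

At the output, $f\ge c_{N+1}=1$. The minimum value $0$ is attained at $x_\star=\sum_i(c_i/G_i)v_i$, and $R^2=\|x_\star\|^2\le5W_N^2$. ∎

## Conclusion

An accelerated proximal envelope can choose its centers without knowing the regularization parameter. Algorithm 2 attains the Monteiro–Svaiter bound up to a polylogarithmic factor for every sequence of announcements, while guessing within the usual envelope loses a polynomial factor.

We do not know whether some logarithmic loss is necessary. The proof also uses the tolerance $\sigma=J^{-1/2}$ and the right to request a stronger regularization than the one announced, and we have not removed these requirements. The constants are not optimized, and the method has not been tested numerically.
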